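# Integral State-Feedback Control of Linear Time-Varying Systems: A Stability Proof by Norm Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the stability theorem of Seeber and Tranninger for their performance preserving integral controller. The theorem assumes a linear time-varying plant with bounded coefficients, a uniformly exponentially stable nominal loop, a symmetric positive definite integral gain, and a coupling matrix whose symmetric part has a smallest eigenvalue that is non-negative and uniformly positive on average. Under these assumptions, a weighted norm of the closed-loop state is at least halved over every time window of a fixed length, up to a term proportional to the disturbance. This one inequality yields uniform exponential stability, rejection of disturbances that are asymptotically constant with respect to the control input, and bounded-input bounded-state stability. Its proof needs only superposition and Gronwall's inequality. A separate short estimate improves the known disturbance gain bound.

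## 1 Introduction

Integral action is a standard remedy against persistent disturbances, but adding it to a well-tuned loop can spoil the transients or cause instability. For time-varying plants, stability is harder to verify, because eigenvalues no longer decide it.

Seeber and Tranninger (2021), building on a time-invariant design by Seeber and Moreno (2020), constructed an integral extension of a time-varying state feedback. With a suitably initialized integrator, it leaves the unperturbed response unchanged. Their main theorem gives a positivity condition under which the controller stabilizes the plant and rejects a class of disturbances, for every symmetric positive definite integral gain.

Their proof, the only one known to the present author, proceeds in stages. The closed loop is brought into cascade form, and the theory of Lyapunov transformations (Adrianova, 1995) justifies this change of coordinates. An exponential estimate valid for all times is derived for the driving subsystem. A theorem on vanishing perturbations (Hahn, 1967, Theorem 59.1) is then applied to each of the two subsystems. Bounded-input bounded-state stability is deduced from two further results, by Zhou (2016, Theorem 2) and Rugh (1996, Lemma 12.4).

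The present paper replaces this chain by one inequality for the whole loop,

$$
N(t+L)\le \tfrac12 N(t)+\text{const}\cdot\delta .
$$

Here, $N$ is a norm of the state, $L$ is a fixed window length, and $\delta$ bounds the residual disturbance. Over a single window, the coupling between the subsystems is bounded simply because the coefficients are bounded, and a weight in the norm absorbs it. None of the four auxiliary results is needed.

The ingredients have known origins. The error variable, up to a constant factor, and the quadratic form that measures it are those of Seeber and Tranninger (2021). Requiring a decrease only after a finite time is the idea of Aeyels and Peuteman (1998). Geiselhart and Wirth (2016) developed it for interconnected discrete-time systems with inputs, and $N$ is a continuous-time counterpart of their finite-step Lyapunov functions. Suppressing the off-diagonal part of a triangular matrix by weights is classical, see Horn and Johnson (2013, Lemma 5.6.10). The contribution here is the shorter proof obtained by combining them.

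Section 2 fixes the notation, and Section 3 describes the plant and the disturbances. Section 4 states the control law and the two theorems, which Section 5 proves. Section 6 compares the argument with the original one, and Section 7 concludes.

## 2 Preliminaries

The Euclidean norm and its induced matrix norm are written as $\|\cdot\|$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. Coefficients and inputs are measurable, solutions are locally absolute continuous functions of time, and differential relations hold almost everywhere. This covers the piecewise continuous case.

**Definition 2.1.** A linear system without input and with state $\xi$ is *asymptotically stable* if the origin is Lyapunov stable and attracts all solutions. It is *uniformly exponentially stable* with constants $M,\mu>0$ if all solutions satisfy

$$
\|\xi(t)\|\le M e^{-\mu(t-s)}\|\xi(s)\| \qquad\text{for all } t\ge s .
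$$

The second property implies the first.

**Definition 2.2.** A linear system with state $\xi$ and input $w$ is *uniformly bounded-input bounded-state stable* if there is a constant $\gamma$, independent of $t_0$ and $w$, such that $\xi(t_0)=0$ implies $\sup_{t\ge t_0}\|\xi(t)\|\le\gamma\sup_{t\ge t_0}\|w(t)\|$.

Gronwall's inequality is used in its basic form: if $f$ is continuous, $a\ge0$, and $f(\sigma)\le f(t)+a\int_t^\sigma f$ for $\sigma\in[t,t+L]$, then $f(\sigma)\le e^{a(\sigma-t)}f(t)$ on that interval.

## 3 Problem Statement

The plant is

$$
\dot x=A(t)x+B(t)u+F(t)w, \tag{1}
$$

with state $x\in\mathbb R^n$, control input $u\in\mathbb R^l$, disturbance $w\in\mathbb R^p$, and uniformly bounded matrices $A,B,F$.

### 3.1 Nominal Controller

A feedback $u=-K(t)x$ with uniformly bounded gain is given. Write $A_{\mathrm c}=A-BK$.

**Assumption 3.1.** The nominal loop $\dot x=A_{\mathrm c}(t)x$ is uniformly exponentially stable with constants $M,\mu$.

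### 3.2 Disturbance Class

The disturbance class and the control objective are those of Seeber and Tranninger (2021).

**Definition 3.2.** A bounded disturbance $w$ is *asymptotically constant with respect to the control input* if $F(t)w(t)-B(t)\bar w_0\to0$ as $t\to\infty$ for some constant $\bar w_0\in\mathbb R^l$.

A controller *asymptotically stabilizes* the plant for this class if two properties hold. The closed loop with $w=0$ is asymptotically stable, and $x(t)\to0$ for every initial state and every disturbance in the class.

## 4 Performance Preserving Integral Control

This section recalls the controller and states the results.

### 4.1 Control Law

The controller of Seeber and Tranninger (2021) is

$$
u=-\bigl[K(t)+K_{\mathrm I}H(t)\bigr]x+K_{\mathrm I}v,\qquad
\dot v=\bigl[\dot H(t)+H(t)A_{\mathrm c}(t)\bigr]x. \tag{2}
$$

Its parameters are a constant gain $K_{\mathrm I}\in\mathbb R^{l\times l}$ and a uniformly bounded, locally absolutely continuous matrix $H(t)\in\mathbb R^{l\times n}$.

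### 4.2 Stability Condition

Define the coupling matrix $Q$ and the scalar $q$ by

$$
Q(t)=H(t)B(t),\qquad q(t)=\lambda_{\min}\bigl[Q(t)+Q(t)^{\mathrm T}\bigr].
$$

**Theorem 4.1.** *Let Assumption 3.1 hold, let $K_{\mathrm I}$ be symmetric, and let $q(t)\ge0$ for all $t$. Suppose that there are constants $\alpha,\beta>0$ and $T\ge0$ with*

$$
\lambda_{\min}(K_{\mathrm I})\ge\alpha,\qquad
\int_t^{t+\tau}q(\sigma)\,\mathrm d\sigma\ge2\beta\tau
\quad\text{for all } t \text{ and all } \tau\ge T. \tag{3}
$$

*Then (2) asymptotically stabilizes the plant (1) for the disturbances of Definition 3.2. More precisely:*

1. *For $w=0$, the closed loop with state $(x,v)$ is uniformly exponentially stable.*
2. *For $w$ as in Definition 3.2, every solution satisfies $x(t)\to0$ and $K_{\mathrm I}v(t)\to-\bar w_0$.*

Sections 5.1 and 5.2 contain the proof.

**Remark 4.2.** This statement includes the main theorem of Seeber and Tranninger (2021) in full. Their additional hypothesis that $\dot H$ is uniformly bounded is not needed.

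### 4.3 Bounded-Input Bounded-State Stability

The same hypotheses control the response to arbitrary bounded disturbances.

**Theorem 4.3.** *Under the hypotheses of Theorem 4.1, the closed loop (1), (2) is uniformly bounded-input bounded-state stable with respect to $w$. Let $\bar B,\bar F,\bar H$ be uniform bounds for $\|B(t)\|,\|F(t)\|,\|H(t)\|$. If $x(t_0)=0$ and $v(t_0)=0$, then $\sup_{t\ge t_0}\|x(t)\|\le\gamma\sup_{t\ge t_0}\|w(t)\|$ with*

$$
\gamma=\frac{\bar FM}{\mu}\left[1+\frac{\bar B\bar H\,\lambda_{\max}(K_{\mathrm I})}{\alpha\beta}\Bigl(\alpha\beta T+e^{-\alpha\beta T}\Bigr)\right]. \tag{4}
$$

Section 5.3 contains the proof.

**Remark 4.4.** The gain bound of Seeber and Tranninger (2021) is (4) with the factor $\alpha\beta T+e^{-\alpha\beta T}$ replaced by

$$
e^{\alpha\beta T}\sqrt{\lambda_{\max}(K_{\mathrm I})/\lambda_{\min}(K_{\mathrm I})}.
$$

Since $r+e^{-r}\le r+1\le e^r$ for $r\ge0$, their bound follows from (4).

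## 5 Stability Analysis

The closed loop is first written in terms of an error variable. The halving inequality and Theorem 4.1 come next, and the gain bound last.

### 5.1 Closed-Loop System

For a constant vector $w_0\in\mathbb R^l$, put

$$
\eta=v-Hx+K_{\mathrm I}^{-1}w_0,\qquad d=Fw-Bw_0 .
$$

By (2), $u=-Kx+K_{\mathrm I}\eta-w_0$ and $\dot\eta=H(A_{\mathrm c}x-\dot x)$. Hence

$$
\dot x=A_{\mathrm c}x+BK_{\mathrm I}\eta+d,\qquad
\dot\eta=-QK_{\mathrm I}\eta-Hd. \tag{5}
$$

The error is measured in the norm $|\eta|=(\eta^{\mathrm T}K_{\mathrm I}\eta)^{1/2}$. For $d=0$,

$$
\frac{\mathrm d}{\mathrm dt}|\eta|^2
=-(K_{\mathrm I}\eta)^{\mathrm T}(Q+Q^{\mathrm T})(K_{\mathrm I}\eta)
\le-q\|K_{\mathrm I}\eta\|^2\le-\alpha q|\eta|^2,
$$

because $q\ge0$ and $K_{\mathrm I}^2-\alpha K_{\mathrm I}$ is positive semidefinite. Thus, for $d=0$, the norm $|\eta|$ is non-increasing, and (3) gives

$$
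|\eta(t+\tau)|\le e^{-\alpha\beta\tau}|\eta(t)|\qquad\text{for }\tau\ge T. \tag{6}
$$

### 5.2 Asymptotic Stabilization

*Proof of Theorem 4.1.* Choose $L\ge T$ so large that

$$
Me^{-\mu L}\le\tfrac12,\qquad e^{-\alpha\beta L}\le\tfrac14 .
$$

Let $d$ be bounded, fix a time $s$, and put $\delta=\sup_{\sigma\ge s}\|d(\sigma)\|$. With respect to the state norm $\nu=\|x\|+|\eta|$, the system and input matrices of (5) are bounded by some constant $a$. Gronwall's inequality for $f=\nu+\delta$ shows that, with $c=e^{aL}\ge1$, every solution of (5) satisfies

$$
\nu(\sigma)\le c\,\bigl(\nu(t)+\delta\bigr)\qquad\text{for } s\le t\le\sigma\le t+L. \tag{7}
$$

Now introduce the weighted norm

$$
N=\|x\|+4c\,|\eta|,\qquad\text{so that}\quad \nu\le N\le4c\,\nu .
$$

On a window $[t,t+L]$ with $t\ge s$, a solution of (5) is the sum of three responses. Their $N$-norms at time $t+L$ are bounded as follows.

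* The response to the initial state $(x(t),0)$ with zero input has $\eta\equiv0$, so it follows the nominal loop. Its norm is at most $\frac12\|x(t)\|$.
* The response to the initial state $(0,\eta(t))$ with zero input has norm at most $c|\eta(t)|+4c\cdot\frac14|\eta(t)|=2c|\eta(t)|$. Here, (7) with $\delta=0$ bounds the first component, and (6) bounds the second.
* The response to $d$ from the zero state has norm at most $4c^2\delta$, by (7).

Adding the three bounds gives the halving inequality

$$
N(t+L)\le\tfrac12N(t)+4c^2\delta. \tag{8}
$$

It follows by induction on $k=0,1,2,\dots$, with (7) as the base case and (8) as the step, that

$$
\nu(t)\le N(t)\le4c^2\bigl(2^{-k}\nu(s)+2\delta\bigr)
\qquad\text{for } kL\le t-s\le(k+1)L. \tag{9}
$$

The constants $L$ and $c$ do not depend on $s$, on $d$, or on the solution.

For $w=0$, take $w_0=0$. Then $\delta=0$, and (9) gives $\nu(t)\le8c^2\,2^{-(t-s)/L}\nu(s)$. Since $\eta=v-Hx$ with $H$ bounded, each of $\nu$ and $\|(x,v)\|$ is at most a time-independent multiple of the other. This proves the first claim.

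For $w$ as in Definition 3.2, take $w_0=\bar w_0$, so that $d$ is bounded and tends to zero. By (9),

$$
\limsup_{t\to\infty}\nu(t)\le8c^2\sup_{\sigma\ge s}\|d(\sigma)\|
$$

for every $s$. Letting $s\to\infty$ gives $x\to0$ and $\eta\to0$, and therefore $K_{\mathrm I}v=K_{\mathrm I}(\eta+Hx)-\bar w_0\to-\bar w_0$. ∎

### 5.3 Disturbance Gain

*Proof of Theorem 4.3.* Take $w_0=0$, let $x(t_0)=0$ and $v(t_0)=0$, and let $W=\sup_{t\ge t_0}\|w(t)\|$ be finite. Then $\nu(t_0)=0$ and $\|d\|\le\bar FW$, so (9) gives $\nu(t)\le8c^2\bar FW$. As $\|(x,v)\|$ is at most a constant multiple of $\nu$, this proves uniform bounded-input bounded-state stability.

To obtain (4), write $\lambda=\lambda_{\max}(K_{\mathrm I})$. Every $y\in\mathbb R^l$ satisfies $|y|\le\sqrt\lambda\,\|y\|$ and $\|K_{\mathrm I}y\|\le\sqrt\lambda\,|y|$. By Section 5.1, the transition matrix of $\dot\eta=-QK_{\mathrm I}\eta$ over a time span $\tau\ge0$ has $|\cdot|$-induced norm at most $1$, and at most $e^{-\alpha\beta\tau}$ if $\tau\ge T$. Variation of constants in the second equation of (5) therefore yields

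$$
\|K_{\mathrm I}\eta(t)\|
\le\lambda\bar H\bar FW\Bigl(T+\int_T^\infty e^{-\alpha\beta\tau}\,\mathrm d\tau\Bigr)
=\frac{\lambda\bar H\bar FW}{\alpha\beta}\Bigl(\alpha\beta T+e^{-\alpha\beta T}\Bigr).
$$

In the first equation of (5), variation of constants and Assumption 3.1 yield

$$
\|x(t)\|\le\frac M\mu\Bigl(\bar B\sup_{\sigma\ge t_0}\|K_{\mathrm I}\eta(\sigma)\|+\bar FW\Bigr).
$$

Together, these two bounds give (4). ∎

## 6 Comparison with the Original Proof

The two computations in Section 5.1 are shared with Seeber and Tranninger (2021). Their error variable is $z=K_{\mathrm I}\eta$, and their Lyapunov function $z^{\mathrm T}K_{\mathrm I}^{-1}z$ equals $|\eta|^2$. The remaining steps compare as follows.

| Step | Original proof | Present proof |
|---|---|---|
| Decay of the error | Estimate for all time spans, with a case distinction at $T$ and a conversion to the Euclidean norm | Condition (3) at the single value $\tau=L$ |
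| Disturbance rejection | Cascade lemma, applying Hahn's theorem twice | (9) with $s\to\infty$ |
| Exponential stability of the whole loop | Zhou's theorem on triangular systems | (9) with $\delta=0$ |
| Bounded-input bounded-state stability | The preceding row and Rugh's lemma | (9) with $\nu(s)=0$ |
| Return to the state $(x,v)$ | Lyapunov transformation, using a bound on $\dot H$ | $v=\eta+Hx$ with $H$ bounded |

The cited theorems are not reproved one by one. Their combined role is taken by the three bounds that add up to (8). In particular, the proof of Theorem 4.1 estimates no convolution integral and never passes convergence from one subsystem to the other. The price is that the constant $c$ is crude, which is why the explicit gain (4) is computed separately.

## 7 Conclusion and Outlook

The stability theorem for the performance preserving integral controller was proved, under its original hypotheses, from the halving of one weighted norm over one window. The same inequality gave uniform exponential stability and bounded-input bounded-state stability. The bound on $\dot H$ was found to be unnecessary, and the factor $e^{\alpha\beta T}$ in the known gain bound was reduced to one that grows linearly in $\alpha\beta T$.

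The halving argument uses only linearity, bounded coefficients, triangular structure, and contraction of the two diagonal blocks over a common window. It may therefore also be useful for sampled implementations of the controller.
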